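# Zeros of Homogeneous Networks with Interconnections of Short Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** With constant links, the zeros of a network of identical SISO agents fill whole level sets of the agent transfer function. This paper asks how much of that rigidity survives when the links vary periodically. We consider $N$ copies of a generic discrete-time agent of order $n\ge3$, with unrestricted real link weights and invertible direct feedthrough. For period two, the zeros obey $(n-1)(n-2)/2$ conservation laws, however large the network is. For $N>n$ these laws are the only constraints. They yield an exact test for the existence of a minimum phase network of period two, and an open set of agents fails the test. From period three onwards the laws disappear: for $N\geq2$, the zeros can be assigned arbitrarily with period $T$ if and only if $T\ge3$ and $(T-1)N\ge n$.

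## 1 Introduction

The zeros of a networked system determine whether it has a stable inverse, and which inputs can act on it without appearing in the measurements. The second property is exploited by zero-dynamics attacks [8], and switching the topology has been proposed as a defence [6]. It is therefore useful to know how far the zeros can be moved by varying the links.

Zamani, Helmke and Anderson [11] characterized the zeros for constant links. Suppose that all agents have the same scalar transfer function $g$ and that the feedthrough has full rank. Then the zeros of the network are the preimages under $1/g$ of the zeros of the interconnection. Thus $N$ agents of order $n$ with invertible feedthrough have $nN$ zeros, but the links control only $N$ parameters. The same paper shows that blocking merely raises the zeros to a power, and it names periodic topologies and the design of links as open directions.

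We ask the following question. *What remains of the preimage rule when the links are periodic, and what is the shortest period at which nothing remains of it?*

With invertible feedthrough, this is a question about memoryless periodic output feedback for the plant $gI_N$. Two extreme cases are known. For period one, Hara, Kanno and Tanaka [4] reduced stabilization of the network to stabilization of one agent by a complex gain. For a single generic agent, Aeyels and Willems [1] showed that period $n+1$ suffices for pole assignment. The theorems on static and decentralized pole assignment for generic plants [5, 7, 9, 10] do not cover networks, because $gI_N$ and its blocked versions are not generic plants. Comparing the $TN^2$ link weights with the $nN$ zeros also gives the wrong answer.

For a generic agent of order $n\geq3$, unrestricted links and invertible feedthrough, we prove the following.

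* For period two, the agent determines $(n-1)(n-2)/2$ pairs of *twin points*. Each pair imposes one linear equation on the zero polynomial of every network. For $N>n$ there are no other constraints (Theorems 1 and 2).
* A minimum phase network of period two, of some size, exists if and only if an explicit vector lies in an explicit convex set (Theorem 3). For an open set of agents there is none (Example 1).
* For $N\ge2$, the shortest period that allows arbitrary assignment of the zeros is exactly $\max\{3,\,1+\lceil n/N\rceil\}$ (Theorem 5).

Several tools are borrowed. The Fourier diagonalization of blocked systems is used as in [11]. Linearizing at a degenerate compensator is an idea of Wang [9], developed in [5, 7]. Our task is to find suitable degenerate compensators for identical agents. The conservation laws are an instance of Abel's theorem on a nodal plane curve, and their converse uses the classical theory of determinantal representations in the form given by Beauville [2].

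The paper is organized as follows. Section 2 introduces the model and a determinant formula for the zeros. Section 3 treats period two, including network design and the minimum phase property. Section 4 treats longer periods, and Section 5 concludes.

## 2 Problem Statement and Preliminaries

Consider $N$ copies of a real minimal SISO system of order $n$,

$$
x_i(t+1)=Ax_i(t)+bv_i(t),\qquad w_i(t)=cx_i(t),\qquad i=1,\dots,N.
$$

Write $g(z)=c(zI-A)^{-1}b=p(z)/q(z)$, where $p,q$ are coprime, $q$ is monic of degree $n$ and $\deg p<n$. The agents are coupled by

$$
v(t)=L_tw(t)+R_tu(t),\qquad y(t)=S_tw(t)+D_tu(t),
$$

where the four matrices are real and $T$-periodic. No sparsity pattern is imposed on the link matrices $L_t$, and self-loops are allowed.

Blocking over one period gives a time-invariant system [3], whose system matrix we denote by $\Sigma_b(\zeta)$. The kernel of $\Sigma_b(\zeta)$ consists of the initial states and inputs for which $y(0)=\dots=y(T-1)=0$ and $x(T)=\zeta x(0)$. A **finite zero** is a point where $\Sigma_b$ falls below its normal rank.

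We call the network **regular** if every $D_t$ is square and invertible. Setting $y=0$ then gives $v(t)=K_tw(t)$ with

$$
K_t=L_t-R_tD_t^{-1}S_t .
$$

In this case $\det\Sigma_b$ is a nonzero constant times the **zero polynomial**

$$
Z_K(\zeta)=\det(\zeta I-\mathbf A_{T-1}\cdots\mathbf A_0),\qquad \mathbf A_t=I_N\otimes A+K_t\otimes bc .
$$

A regular network is **minimum phase** if all roots of $Z_K$ lie in the open unit disc.

For any fixed $R_t,S_t$ and invertible $D_t$, the matrices $K_t$ can be chosen freely through the links. With $K_t=L_t$, all our results on $Z_K$ also apply to the poles.

**Definition 1.** A real monic polynomial of degree $nN$ is **attainable** with period $T$ if it equals $Z_K$ for some real $K_0,\dots,K_{T-1}$. The zeros are **arbitrarily assignable** if every such polynomial is attainable. A statement holds for a **generic** agent if it holds whenever the coefficients of $(p,q)$ lie outside a proper algebraic subset of $\mathbb R^{2n}$.

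We use the notation

$$
\omega=e^{2\pi\mathrm i/T},\qquad \Omega=(\omega^{tk})_{t,k=0}^{T-1},\qquad \Delta(z)=\operatorname{diag}(1,z,\dots,z^{T-1}),\qquad \chi(\zeta)=\det(\zeta I-A^T).
$$

Here $A^T$ is a power, and transposes are written with $\top$. Let $G_b(\zeta)$ be the $T\times T$ blocked transfer function of one agent. Applying the exponential inputs $(\omega^kz)^t$ shows that, for $z\neq0$ and $\chi(z^T)\ne0$,

$$
G_b(z^T)=\Delta(z)\,\Omega\,\operatorname{diag}\big(g(\omega^kz)\big)_{k=0}^{T-1}\,\Omega^{-1}\Delta(z)^{-1}. \tag{1}
$$

The following lemma gives a homogeneous form of the zero polynomial.

**Lemma 1.** *For real $N\times N$ matrices $P_t,Q_t$, define the block matrix*

$$
M(z)=\Big[\,\omega^{tk}\big(q(\omega^kz)P_t-p(\omega^kz)Q_t\big)\Big]_{t,k=0}^{T-1}, \tag{2}
$$

*and let $\kappa=(-1)^{(T-1)nN}(\det\Omega)^{-N}$. Then $\kappa\det M(z)=\mathcal Z(P,Q)(z^T)$, where $\mathcal Z$ is a polynomial map into the real polynomials of degree at most $nN$. Moreover:*

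1. *$\mathcal Z(I,K)=Z_K$.*
2. *A real monic polynomial of degree $nN$ is attainable if some nonzero multiple of it is a value of $\mathcal Z$.*

**Proof.** Let $\mathbf K=\operatorname{diag}(K_0,\dots,K_{T-1})$. Since $G_b(\infty)$ is strictly lower triangular, the return difference formula reads

$$
Z_K=\chi^N\det\big(I-\mathbf K(G_b\otimes I_N)\big).
$$

Insert (1), note that $\Delta(z)\otimes I_N$ commutes with $\mathbf K$, and use $\prod_kq(\omega^kz)=(-1)^{(T-1)n}\chi(z^T)$. This gives part 1.

For invertible $P_t$ it follows that

$$
\kappa\det M(z)=\Big(\prod_t\det P_t\Big)Z_K(z^T),\qquad K_t=P_t^{-1}Q_t .
$$

By continuity, $\kappa\det M$ is always a real polynomial in $z^T$ of degree at most $nN$, and its coefficient of degree $nN$ is $\prod_t\det P_t$. If this coefficient is nonzero, then all $P_t$ are invertible. This gives part 2. $\square$

We shall also need the Bezoutian

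$$
B(z,s)=\frac{q(z)p(s)-p(z)q(s)}{z-s}.
$$

It is symmetric and has degree at most $n-1$ in each variable. We regard it as a form of bidegree $(n-1,n-1)$ on $\mathbb P^1\times\mathbb P^1$, where $\mathbb P^1=\mathbb C\cup\{\infty\}$, so that $B(\infty,s)=p(s)$. For $z\ne s$, it vanishes exactly when $g(z)=g(s)$.

Generic properties will be verified on agents, possibly complex, in which $p$ is monic of degree $n-1$ and

$$
q(z)=zp(z)+\epsilon,\qquad\text{so that}\qquad B(z,s)=p(z)p(s)-\epsilon\,\frac{p(z)-p(s)}{z-s}. \tag{3}
$$

## 3 Zeros of Networks with Period Two

Throughout this section $T=2$ and $n\ge3$. Define real polynomials $X_0,X_1,X_2$ by

$$
\begin{aligned}
X_0(z^2)&=(-1)^nq(z)q(-z),\\
X_1(z^2)&=\tfrac12(-1)^n\big(p(z)q(-z)+p(-z)q(z)\big),\\
X_2(z^2)&=(-1)^np(z)p(-z).
\end{aligned}
$$

Thus $X_0=\chi$. For $P_t=I$ and $Q_t=K_t$, the two lower blocks of (2) commute, so $\det M=\det(M_{00}M_{11}-M_{01}M_{10})$. Expanding gives

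$$
Z_K=\det\big(X_0I-X_1(K_0+K_1)+X_2K_0K_1\big). \tag{4}
$$

The agent therefore enters only through the plane curve

$$
\gamma=(X_0:X_1:X_2):\mathbb P^1\to\mathbb P^2 .
$$

The three polynomials have no common root, and $\gamma(\infty)=(1:0:0)$. The point $\gamma(z^2)$ encodes the unordered pair $\{g(z),g(-z)\}$, since these are the roots $\mu$ of $X_0\mu^2-2X_1\mu+X_2$.

**Definition 2.** Two distinct points $\alpha,\beta\in\mathbb P^1$ form a **twin pair** of the agent if $\gamma(\alpha)=\gamma(\beta)$.

The next theorem describes what remains of the preimage rule. It requires no genericity.

**Theorem 1.** *Let $\{\alpha,\beta\}$ be a twin pair whose points are finite, nonzero and not roots of $\chi$.*

1. *For every interconnection of period two, regular or not, $\operatorname{rank}\Sigma_b(\alpha)=\operatorname{rank}\Sigma_b(\beta)$. In particular, $\alpha$ is a zero if and only if $\beta$ is.*
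2. *The zero polynomial $Z$ of every regular network of period two with $N$ agents satisfies the conservation law*

$$
\frac{Z(\alpha)}{\chi(\alpha)^N}=\frac{Z(\beta)}{\chi(\beta)^N}. \tag{5}
$$

**Proof.** Let $\mathbf L=\operatorname{diag}(L_0,L_1)$, and define $\mathbf R,\mathbf S,\mathbf D$ in the same way. If $\chi(\zeta)\neq0$, the condition $x(2)=\zeta x(0)$ determines $x(0)$ from $V=(v(0),v(1))$. Hence $\ker\Sigma_b(\zeta)$ is isomorphic to the space of solutions $(V,U)$, with $U=(u(0),u(1))$, of

$$
V=\mathbf L(G_b(\zeta)\otimes I)V+\mathbf RU,\qquad 0=\mathbf S(G_b(\zeta)\otimes I)V+\mathbf DU .
$$

Choose square roots $z$ of $\alpha$ and $s$ of $\beta$ with $g(z)=g(s)$ and $g(-z)=g(-s)$. By (1), $G_b(\beta)=\Delta(s/z)G_b(\alpha)\Delta(s/z)^{-1}$. Multiplying $v(1)$ and $u(1)$ by $s/z$ therefore maps the solutions for $\alpha$ bijectively onto those for $\beta$. This proves part 1.

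Part 2 holds because, by (4), $Z/\chi^N$ is a function of $X_1/X_0$ and $X_2/X_0$. $\square$

We now count the twin pairs. Put $\delta=(n-1)(n-2)/2$.

**Lemma 2.** *A generic agent has the following properties.*

1. *It has exactly $\delta$ twin pairs, and they are pairwise disjoint. Their points are finite and are not roots of $X_0$ or of $X_1^2-X_0X_2$.*
2. *$X_1^2-X_0X_2=\zeta E(\zeta)^2$, where $E$ has degree $n-1$ and distinct nonzero roots.*

**Proof.** The twin pairs are the pairs $\{z^2,s^2\}$ with $s\ne\pm z$ and

$$
B(z,s)=B(-z,-s)=0 . \tag{6}
$$

Take the agent (3), where the roots $a_1,\dots,a_{n-1}$ of $p$ have distinct nonzero squares. For $\epsilon=0$, the solutions of (6) in $\mathbb P^1\times\mathbb P^1$ are the points $\pm(a_i,-a_j)$, and all are transversal intersections. For small $\epsilon\neq0$ there is therefore exactly one solution near each of these points, and there are no others.

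The system (6) is invariant under $(z,s)\mapsto(s,z)$ and $(z,s)\mapsto(-z,-s)$. By uniqueness, the solutions with $i=j$ satisfy $s=-z$. For each set $\{i,j\}$ with $i\ne j$, the four corresponding solutions form one orbit and give one twin pair near $\{a_i^2,a_j^2\}$. This gives $\delta$ pairs.

Since $1/g=z+\epsilon/p$, at the solution near $(a_i,-a_j)$ we have

$$
g(z)=g(s)\to-1/a_j,\qquad g(-z)\to-1/a_i\qquad(\epsilon\to0).
$$

For small $\epsilon$ these two values are finite and distinct, so $X_0\neq0$ and $X_1^2\ne X_0X_2$ at the twin points. Different sets $\{i,j\}$ give different values of $\gamma$, so the pairs are disjoint.

Direct calculation gives $X_1^2-X_0X_2=\zeta E^2$ with $E(z^2)=B(z,-z)$. As $\epsilon\to0$ this tends to $p(z)p(-z)$, which gives part 2.

For a fixed small $\epsilon\ne0$, all these properties persist under small complex perturbations of $(p,q)$. The agents having them form a constructible subset of $\mathbb C^{2n}$. This set has interior points, so it contains a nonempty Zariski open set. $\square$

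For the rest of this section, *generic* means having the properties in Lemma 2. They do not depend on $N$.

### 3.1 Design of Networks

We show that the laws (5) are the only constraints when $N>n$. Fix a generic agent and let $C=\gamma(\mathbb P^1)$.

There are finitely many twin pairs, so $\gamma$ is birational onto $C$. Hence $C$ is an irreducible rational curve of degree $n$ and arithmetic genus $\delta$. The twin pairs give $\delta$ distinct singular points, each with two branches. By the genus formula, these are ordinary nodes and $C$ has no other singularities.

It follows that the sections of $\mathcal O_C(N)$ are the polynomials $Z$ of degree at most $nN$ that satisfy (5) for all twin pairs. Every such section is the restriction of a ternary form, because $H^1(\mathbb P^2,\mathcal O(N-n))=0$. Thus every real solution of the laws can be written as

$$
Z=H(X_0,X_1,X_2),\qquad H\text{ a real form of degree }N. \tag{7}
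$$

We next make a change of coordinates. Replacing $p$ by $p+\tau q$, with $\tau$ real, replaces $(X_0,X_1,X_2)$ by

$$
(X_0,\;X_1+\tau X_0,\;X_2+2\tau X_1+\tau^2X_0).
$$

This linear change preserves $X_1^2-X_0X_2$. The new curve contains $(1:0:0)$ only if $g(z)=g(-z)=-\tau$ for some $z\in\mathbb P^1$, which happens for finitely many $\tau$. We fix any other $\tau$ and use the new coordinates until the end of this subsection. Since $qI-(p+\tau q)K_t=q(I-\tau K_t)-pK_t$, the calculation that gave (4) now gives

$$
\mathcal Z(I-\tau K,K)=\det\Lambda_K(X_0,X_1,X_2),\qquad \Lambda_K(x)=x_0I-x_1(K_0+K_1)+x_2K_0K_1. \tag{8}
$$

A square matrix of linear forms in $x=(x_0,x_1,x_2)$ will be called a *pencil*. We use the following case of [2, Proposition 1.11], which holds over any field. If $\mathcal F$ is a real line bundle on a real plane curve of degree $n$, and $H^0(\mathcal F(-1))=H^1(\mathcal F(-1))=0$, then there is an exact sequence

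$$
0\to\mathcal O_{\mathbb P^2}(-1)^n\xrightarrow{\ \Lambda_0\ }\mathcal O_{\mathbb P^2}^n\to\mathcal F\to0 \tag{9}
$$

with a real pencil $\Lambda_0$.

**Lemma 3.** *For every $N>n$ there are real $N\times N$ matrices $K_0,K_1$ with disjoint spectra such that $\det\Lambda_K$ vanishes on $C$ and $\operatorname{rank}\Lambda_K(x)\geq N-1$ at every complex point $x\in\mathbb P^2$.*

**Proof.** The conic $x_1^2=x_0x_2$, apart from the point $(1:0:0)\notin C$, is parametrized by $(\mu^2:\mu:1)$. For a pencil $\Lambda$, write $\Lambda[\mu]=\Lambda(\mu^2,\mu,1)$. Then $\Lambda=\Lambda_K$ if and only if $\Lambda[\mu]=(\mu I-K_0)(\mu I-K_1)$. We construct a pencil and then factor it.

*Step 1: a divisor.* By Lemma 2, the conic meets $C$ only at smooth points. It meets $C$ simply at the real points $\gamma(0)$ and $\gamma(\infty)$, and doubly at $n-1$ other points. A conjugation orbit of double points has degree $2$ or $4$. Collect such orbits until the total degree lies between $n-3$ and $n$, and then add simple points if necessary. This gives a real divisor $\mathcal D$ of degree $n-1$ or $n$ in which each point has its full intersection multiplicity.

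*Step 2: a pencil of size $n$.* Start with $\mathcal F=\mathcal O_C(l)$, where $l$ is so large that

$$
H^1(\mathcal F(-1))=H^1(\mathcal F(-\mathcal D))=0. \tag{10}
$$

Suppose that $\mathcal F(-1)$ has a nonzero section. Then so does $\mathcal F(-\mathcal D)$, by Riemann–Roch and $\deg\mathcal D\le n$. Since $C$ has infinitely many smooth real points, one of them is a base point of neither bundle. Subtracting this point from $\mathcal F$ preserves (10) and lowers $\dim H^0(\mathcal F(-1))$ by one.

Repeating this, we reach $H^0(\mathcal F(-1))=0$ and obtain (9). The pencil $\Lambda_0$ has corank one on $C$ and is invertible elsewhere. We normalize it so that $\Lambda_0(1,0,0)=I$.

*Step 3: bordering.* Choose distinct real numbers $k,k'$ that are not roots of $\det\Lambda_0[\mu]$. For real row vectors $\rho,\rho'$, put

$$
\Lambda(x)=\begin{pmatrix}\Lambda_0(x)&0\\ x_1\rho+x_2\rho'&\ x_0-(k+k')x_1+kk'x_2\end{pmatrix}. \tag{11}
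$$

The two diagonal blocks are simultaneously singular at finitely many points, and $(x_1,x_2)\neq0$ at each of them. For generic $\rho,\rho'$, the row $x_1\rho+x_2\rho'$ lies outside the row space of $\Lambda_0(x)$ at all these points. Then $\Lambda$ has corank at most one everywhere.

*Step 4: factorization.* Consider the module $\mathbb R[\mu]^{n+1}/\Lambda[\mu]\mathbb R[\mu]^{n+1}$. Let $\mathcal M$ be the sum of its primary components at the points of $\mathcal D$, at $k$, and, if $\deg\mathcal D=n-1$, also at $k'$. Then $\dim\mathcal M=n+1$.

Project a constant vector $(y,y')\in\mathbb R^n\times\mathbb R$ to $\mathcal M$. Its part at $\mathcal D$ is the restriction of $y\in\mathbb R^n=H^0(\mathcal F)$ to $\mathcal D$. This restriction map is onto by (10). Its part at $k$ is

$$
y'-(k\rho+\rho')\Lambda_0[k]^{-1}y,
$$

and similarly at $k'$. The rows $k\rho+\rho'$ and $k'\rho+\rho'$ can be chosen independently. Hence, for generic $\rho,\rho'$, the projection $\mathbb R^{n+1}\to\mathcal M$ is bijective.

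Let $K_0$ represent multiplication by $\mu$ on $\mathcal M$ in the resulting basis. The kernel of $\mathbb R[\mu]^{n+1}\to\mathcal M$ is $(\mu I-K_0)\mathbb R[\mu]^{n+1}$, and it contains the columns of the monic quadratic $\Lambda[\mu]$. Thus $\Lambda[\mu]=(\mu I-K_0)(\mu I-K_1)$ with $K_1$ real. The spectra are disjoint because $\mathcal M$ consists of whole primary components.

This settles $N=n+1$. To increase $N$ by one, border the current pencil again as in (11), with new numbers $k,k'$, and add the component at the new $k$ to $\mathcal M$. $\square$

The next lemma is a standard type of statement about determinantal curves. We include a proof.

**Lemma 4.** *Let $\Lambda$ be an $N\times N$ pencil with $\det\Lambda\not\equiv0$ and corank at most one everywhere on $\mathbb P^2$. Then the determinant map, from pencils to forms of degree $N$, has surjective derivative at $\Lambda$.*

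**Proof.** The cokernels $\mathcal F$ of $\Lambda$ and $\mathcal G$ of $\Lambda^\top$ are line bundles on the curve $\Gamma=\{\det\Lambda=0\}$. Since $\operatorname{adj}\Lambda$ vanishes nowhere, the pairing $(y,y')\mapsto y'^\top(\operatorname{adj}\Lambda)y$ is an isomorphism $\mathcal F\otimes\mathcal G\cong\mathcal O_\Gamma(N-1)$. Tensoring the presentation of $\mathcal G$ with $\mathcal F(1)$ gives an exact sequence

$$
\mathcal F^{N}\to\mathcal F(1)^{N}\to\mathcal O_\Gamma(N)\to0 .
$$

The presentation of $\mathcal F$ shows that $H^1(\mathcal F)=0$. As $\Gamma$ is a curve, every quotient of $\mathcal F^N$ also has vanishing $H^1$. The second map is therefore onto on global sections.

Sections of $\mathcal F(1)^N$ lift to pencils $\dot\Lambda$, and the second map sends $\dot\Lambda$ to $\operatorname{tr}(\operatorname{adj}\Lambda\cdot\dot\Lambda)$. Hence the derivative is onto modulo $\det\Lambda$. Finally, $\dot\Lambda=\Lambda/N$ gives $\det\Lambda$ itself. $\square$

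**Theorem 2.** *Let the agent be generic of order $n\geq3$, and let $N>n$. A real monic polynomial of degree $nN$ is attainable with period two if and only if it satisfies (5) for all $(n-1)(n-2)/2$ twin pairs.*

**Proof.** Necessity is Theorem 1. For sufficiency, write $Z$ as in (7) and take $K$ from Lemma 3.

The map $(K_0,K_1)\mapsto(K_0+K_1,K_0K_1)$ is a local diffeomorphism at $K$. Indeed, a vector $(U,-U)$ in the kernel of its derivative satisfies $UK_1=K_0U$, and this forces $U=0$ because the spectra are disjoint. Hence every real pencil near $\Lambda_K$ has the form $J\Lambda_{K'}$, with $K'$ real and $J$ real and invertible.

By Lemma 4, for small $\eta\ne0$ we can therefore solve

$$
\det\Lambda_K+\eta H=\det J\,\det\Lambda_{K'} .
$$

Substitute $(X_0,X_1,X_2)$. The first term vanishes, and (8) gives $\eta Z=\det J\cdot\mathcal Z(I-\tau K',K')$. By Lemma 1, $Z$ is attainable. $\square$

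### 3.2 Minimum Phase Networks

Let $\{\alpha_j,\beta_j\}$, $j=1,\dots,\delta$, be the twin pairs of a generic agent. Let $\mathbb D'$ be the open unit disc with any twin points removed. Define the vectors in $\mathbb R^\delta$

$$
\varphi(\zeta)=\Big(\log\Big|\frac{\alpha_j-\zeta}{\beta_j-\zeta}\Big|\Big)_{j},\qquad \bar\varphi=\frac1n\Big(\log\Big|\frac{\chi(\alpha_j)}{\chi(\beta_j)}\Big|\Big)_{j}.
$$

If no zero is a twin point, the laws (5) imply that the mean of $\varphi$ over the zeros of the network equals $\bar\varphi$. This turns out to be the only obstruction to the minimum phase property.

**Theorem 3.** *Let the agent be generic of order $n\ge3$. A regular minimum phase network of period two exists for some $N$ if and only if $\bar\varphi$ lies in the convex hull of $\varphi(\mathbb D')$.*

**Proof.** **Necessity.** Let $Z$ be the zero polynomial of such a network. For small $\eta>0$, the monic polynomial $(1-\eta)Z+\eta\chi^N$ satisfies (5) and has all its roots in $\mathbb D'$. The mean of $\varphi$ over these roots is $\bar\varphi$.

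**Sufficiency.** We work in the multiplicative group $(\mathbb C\setminus\{0\})^\delta$. Choose $\theta_j$ with $\theta_j^n=\chi(\alpha_j)/\chi(\beta_j)$. Let $\mathcal S$ be the set of nonempty finite products of the elements

$$
\psi(\zeta)=\Big(\theta_j^{-1}\,\frac{\alpha_j-\zeta}{\beta_j-\zeta}\Big)_j,\qquad\zeta\in\mathbb D'.
$$

Taking logarithms of moduli componentwise, we have $\log|\psi|=\varphi-\bar\varphi$. We claim that $\mathcal S$ contains the identity.

The logarithmic derivatives $(\zeta-\alpha_j)^{-1}-(\zeta-\beta_j)^{-1}$ are linearly independent. Hence $\psi(\zeta_1)\cdots\psi(\zeta_\delta)$ has nonzero Jacobian somewhere, and the interior $\mathcal S^\circ$ is nonempty. Also $\mathcal S\mathcal S^\circ\subset\mathcal S^\circ$.

Next, the vectors $\varphi(\zeta)-\bar\varphi$ generate $\mathbb R^\delta$ as a convex cone. Otherwise $\ell(\varphi-\bar\varphi)\le0$ on $\mathbb D'$ for some nonzero linear functional $\ell$. By the convex hull condition, this harmonic function takes the value $0$, so it is constant by the maximum principle. This contradicts the linear independence just noted.

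The open set $\log|\mathcal S^\circ|$ therefore contains a point $-\sum_it_i\log|\psi(\zeta_i)|$ with $t_i\ge0$, and we may take the $t_i$ rational. Let this point be $\log|\sigma|$ with $\sigma\in\mathcal S^\circ$, and let $l$ be a common denominator of the $t_i$. Then $\sigma^l\prod_i\psi(\zeta_i)^{lt_i}$ lies in $\mathcal S^\circ$, and all its entries have modulus one. Elements of finite order are dense in the unit torus, so $\mathcal S^\circ$ contains one of them. A power of it is the identity, which proves the claim.

Write $\psi(\zeta_1)\cdots\psi(\zeta_m)=1$ and $Z_1=\prod_i(\zeta-\zeta_i)^n$. Then $Z_1$ satisfies (5) with $N=m$. So does the polynomial $\overline{Z_1}$ with conjugate coefficients, because conjugation permutes the twin pairs. For $r\geq1$, the real polynomial $(Z_1\overline{Z_1})^r$ satisfies (5) with $N=2mr$ and has all its roots in the open unit disc. By Theorem 2, it is attainable once $2mr>n$. $\square$

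The following example shows that the obstruction occurs.

**Example 1.** Let

$$
g(z)=\frac{9z^2-5z-6}{z^3-14z^2+11z+6}.
$$

Then $g(2)=g(3)=-1$ and $g(-2)=g(-3)=-1/2$, so $\{4,9\}$ is a twin pair. Since $\chi(4)=-1600$ and $\chi(9)=-10800$, Theorem 1 gives

$$
Z(4)=(4/27)^N\,Z(9)
$$

for every regular network of period two. On the closed unit disc, $|4-\zeta|\le\frac12|9-\zeta|$. A minimum phase network would therefore satisfy $|Z(4)/Z(9)|\le8^{-N}$. Since $4/27>1/8$, there is no such network of any size.

The obstruction is robust. With $h=1/g$, the equations $h(z)=h(s)$ and $h(-z)=h(-s)$ have Jacobian

$$
h'(2)h'(-3)-h'(3)h'(-2)=-\tfrac1{10}\cdot\tfrac2{45}+\tfrac1{20}\cdot\tfrac3{40}\neq0
$$

at $(2,3)$. The twin pair and the strict inequality therefore persist under perturbations of the agent.

For $n>3$, multiply $p$ and $q$ by $(z-4)^{n-3}$ before perturbing. The ratio $\chi(4)/\chi(9)$ becomes $\frac4{27}(\frac{12}7)^{n-3}>2^{-n}$, and the same argument applies. Thus, for every $n\geq3$, an open set of agents admits no regular minimum phase network of period two.

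## 4 Zeros of Networks with Period Three or More

Let $T\ge3$ and $(T-1)N\geq n$, where now $n,N\ge1$. Put $\nu=TN$, and let $\mathcal P_j$ denote the complex polynomials of degree at most $j$.

We first rewrite (2). Number the rows within each block by $l=0,\dots,N-1$, and identify row $l$ of block row $t$ with the monomial $s^{t+Tl}$. Ordering the rows by exponent changes at most the sign of $\det M$. The matrices $P_t,Q_t$ correspond bijectively to the polynomials

$$
P^i(s)=\sum_{t,l}(P_t)_{li}\,s^{t+Tl},\qquad Q^i(s)=\sum_{t,l}(Q_t)_{li}\,s^{t+Tl},\qquad i=1,\dots,N,
$$

in $\mathcal P_{\nu-1}$. Column $(k,i)$ of $M(z)$ is then the coefficient vector of

$$
q(\omega^kz)P^i(\omega^ks)-p(\omega^kz)Q^i(\omega^ks).
$$

Now take $\xi_1,\dots,\xi_N\in\mathcal P_{\nu-n-1}$, and set $P^i=p\xi_i$ and $Q^i=q\xi_i$. The columns become $\omega^k(z-s)$ times the polynomials

$$
B(\omega^kz,\omega^ks)\,\xi_i(\omega^ks),\qquad 0\le k<T,\quad1\le i\le N. \tag{12}
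$$

All columns vanish at $s=z$, so $\mathcal Z(P,Q)=0$. This is our degenerate compensator.

**Proposition 1.** *Suppose that the $\xi_i$ are real and that, for every $z\in\mathbb P^1$, the polynomials (12) in $s$ span $\mathcal P_{\nu-2}$. Then the zeros are arbitrarily assignable with period $T$.*

**Proof.** It suffices to show that the derivative of $\mathcal Z$ at $(P,Q)$ is onto. The range of $\mathcal Z$ then contains a neighbourhood of $0$, and Lemma 1 applies. Since the derivative is real, we may check surjectivity over $\mathbb C$.

*Step 1: the adjugate.* By assumption, $M(z)$ has rank $\nu-1$ for all $z\in\mathbb C$, and so does its coefficient $M_\infty$ of $z^n$. The left kernel of $M(z)$ is spanned by $e(z)=(1,z,\dots,z^{\nu-1})$. Hence

$$
\operatorname{adj}M(z)=m(z)e(z),
$$

where $m$ is the first column of the adjugate. The polynomial vector $m$ vanishes nowhere. Since $\operatorname{adj}M_\infty\ne0$, its degree is exactly $(n-1)(\nu-1)$.

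Let $\Theta=\operatorname{diag}(\omega^j)_{j=0}^{\nu-1}$, and let $\Pi$ be the permutation matrix sending basis vector $(k,i)$ to $(k+1,i)$, with $k$ taken modulo $T$. Then $\Theta M(\omega z)=M(z)\Pi$ and $\det\Theta=\det\Pi=(-1)^{(T-1)N}$. Taking adjugates gives $m(\omega z)=\Pi^{-1}m(z)$, that is, $m_{k,i}(z)=m_{0,i}(\omega^kz)$.

*Step 2: the derivative.* In the direction $(\dot P,\dot Q)$, the derivative of $\det M$ is

$$
e\,\dot M\,m=\sum_{k,i}f_i(\omega^kz)\,m_{0,i}(\omega^kz),\qquad f_i=q\dot P^i-p\dot Q^i. \tag{13}
$$

Since $p,q$ are coprime and $\nu\geq n$, the $f_i$ are arbitrary elements of $\mathcal P_{n+\nu-1}$. We must obtain in this way every $F\in\mathcal P_{n\nu}$ with $F(\omega z)=F(z)$.

*Step 3: a degree bound.* Since $m$ vanishes nowhere, $F=fm$ for some polynomial row $f=(f_{k,i})$. Choose $f$ of least degree $j$, and suppose that $j>n+\nu-1$. Then $j+\deg m>n\nu$, so the leading coefficient of $f$ annihilates that of $m$. The leading coefficient of $m$ spans $\ker M_\infty$, so that of $f$ equals $yM_\infty$ for some row $y$. As $Mm=0$, the row $f-z^{j-n}yM$ is a solution of lower degree, a contradiction. Hence $\deg f\le n+\nu-1$.

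*Step 4: averaging.* Put $f_i(z)=\frac1T\sum_kf_{k,i}(\omega^{-k}z)$. Then (13) equals $\frac1T\sum_kF(\omega^kz)=F(z)$. $\square$

To verify the hypothesis of Proposition 1, we need a lemma on polynomials. This is where $T\ge3$ is used.

**Lemma 5.** *There is a monic complex polynomial $p_*$ of degree $(T-1)N-1$, with simple roots whose $T$-th powers are distinct and nonzero, such that*

$$
\lambda(s)\frac{p_*(s)}{s-a}\,\mathcal P_{N-1}+\sum_{k=1}^{T-1}p_*(\omega^ks)\,\mathcal P_{N-1}=\mathcal P_{\nu-2} \tag{14}
$$

*for every root $a$ of $p_*$ and every nonzero $\lambda\in\mathcal P_1$.*

**Proof.** Let $d=(T-1)N-2$. For $r\in\mathcal P_d$, $a\in\mathbb C$ and $0\neq\lambda\in\mathcal P_1$, define a linear map $\Psi$ from $T$-tuples of elements of $\mathcal P_{N-1}$ to $\mathcal P_{\nu-2}$ by

$$
\Psi(m_0,\dots,m_{T-1})=\lambda(s)r(s)m_0(s)+\sum_{k=1}^{T-1}(\omega^ks-a)\,r(\omega^ks)\,m_k(\omega^ks).
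$$

Call $(r,a)$ *good* if $\Psi$ is onto for all $\lambda\ne0$. Up to scale, $\lambda$ ranges over a projective line, so the good pairs form a Zariski open set. This set is invariant under scaling of $r$.

It suffices to find one good pair. The bad pairs with $r$ monic of degree $d$ then form a variety of dimension at most $d$. Their products $(s-a)r$ lie in a proper subvariety of the $(d+1)$-dimensional space of monic polynomials of degree $d+1$, and a generic $p_*$ has the required properties.

*Step 1: a nearly good pair.* Take $a=-1$ and

$$
\pi(s)=\prod_{j=2}^N(s-j),\qquad\varpi(s)=\prod_{j=2}^N(s^T-j^T),\qquad r_0=(s+1)^{T-3}\,\frac{\varpi}{\pi}.
$$

Then $\deg r_0=d$. For $k\ge1$ and $m_k=\pi$, the $k$-th term of $\Psi$ is $(\omega^ks+1)^{T-2}\varpi(s)$. By the Vandermonde determinant, these $T-1$ polynomials form a basis of $\varpi\mathcal P_{T-2}$. Thus the range of $\Psi$ contains every element of $\mathcal P_{\nu-2}$ that vanishes at the roots of $\varpi$.

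At the root $s=\omega^{-k}j$, only the $k$-th term of $\Psi$ can be nonzero. Its value is

$$
(j+1)r_0(j)m_k(j)\quad(k\ge1),\qquad\lambda(j)r_0(j)m_0(j)\quad(k=0),
$$

and $r_0(j)\ne0$. Therefore $\Psi$ is onto unless $\lambda$ is a multiple of $s-j$ for some $j\in\{2,\dots,N\}$. If $N=1$, the proof is complete.

*Step 2: removing the exceptions.* Let $N\geq2$ and $\lambda=s-j$. The range of $\Psi$ is then the hyperplane of polynomials vanishing at $j$, so its kernel has dimension two. A kernel element has $m_k=y_k\pi$ for $k\ge1$, with constants $y_k$. It is determined by these constants, because $\lambda r_0\neq0$.

Perturbing $r_0$ in a direction $\dot r$ changes the value of $\Psi(m)$ at $s=j$, for such a kernel element $m$, by

$$
\sum_{k=1}^{T-1}y_k\,(\omega^kj+1)\,\pi(\omega^kj)\,\dot r(\omega^kj).
$$

The factors $(\omega^kj+1)\pi(\omega^kj)$ are nonzero. The $T-1$ values $\dot r(\omega^kj)$ are arbitrary, since $d\ge T-2$. Hence every linear map from the kernel to the cokernel arises from some $\dot r$.

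Near $(r_0,\lambda)$, the map $\Psi$ fails to be onto exactly when a $1\times2$ Schur complement vanishes. We have just shown that its two entries have independent differentials. The failure set is thus locally a complex submanifold of codimension two in $\mathcal P_d\times\mathbb P^1$, and its projection to $\mathcal P_d$ has measure zero. By compactness of $\mathbb P^1$, every bad $r$ near $r_0$ lies in one of these $N-1$ projections. Hence some $(r,-1)$ is good. $\square$

**Theorem 4.** *Fix $n,N\geq1$ and $T\geq3$ with $(T-1)N\ge n$. For a generic agent of order $n$, the zeros of a regular network of $N$ agents are arbitrarily assignable with period $T$.*

**Proof.** Since $\mathbb P^1$ is complete, the spanning condition of Proposition 1 defines a Zariski open set of complex triples $(p,q,\xi)$. It suffices to show that this set is nonempty. For generic real $(p,q)$, the admissible $\xi$ then form a nonempty Zariski open set, which contains real points.

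Take $p_*$ from Lemma 5. Let $p$ be a monic factor of $p_*$ of degree $n-1$, and put

$$
\xi_i=s^{i-1}p_*/p\in\mathcal P_{\nu-n-1},\qquad q=zp+\epsilon .
$$

We claim that the spanning condition holds for all small $\epsilon\ne0$. If not, it fails at points $z_l\to z_*\in\mathbb P^1$ for a sequence of nonzero $\epsilon_l\to0$. We rescale the polynomials (12) and compute their limits from (3).

If $\omega^kz_*$ is not a root of $p$, which includes the case $z_*=\infty$, then a nonzero multiple of $B(\omega^kz_l,\omega^ks)$ tends to $p(\omega^ks)$.

At most one of the points $\omega^kz_*$ is a root $a$ of $p$. Replacing $z$ by $\omega z$ only permutes the family (12) and rotates $s$, so in that case we may assume $z_*=a$. Divide $B(z_l,s)$ by the length of the vector $(p(z_l),\epsilon_l)$. Along a subsequence, the result tends to a nontrivial combination of $p(s)$ and $p(s)/(s-a)$. This limit has the form $\lambda(s)p(s)/(s-a)$ with $0\ne\lambda\in\mathcal P_1$.

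In either case the limiting family spans the left side of (14). If no $\omega^kz_*$ is a root of $p$, we take any root $a$ of $p_*$ and $\lambda=s-a$. By Lemma 5, the limiting family spans $\mathcal P_{\nu-2}$. So does the family (12) at $z_l$ for large $l$ in the subsequence, which is a contradiction. $\square$

For $N=1$ and $n\ge2$, Theorem 4 gives the period $n+1$ of [1]. For networks with at least two agents, it is sharp.

**Theorem 5.** *Fix $n\ge3$, $N\geq2$ and $T\ge1$. For a generic agent of order $n$, the zeros of a regular network of $N$ agents are arbitrarily assignable with period $T$ if and only if*

$$
T\ge3\qquad\text{and}\qquad(T-1)N\ge n .
$$

*In particular, the shortest such period is $\max\{3,\,1+\lceil n/N\rceil\}$.*

**Proof.** **Sufficiency** is Theorem 4.

**Necessity.** For $T=1$, the polynomial $Z_K=\det(qI-pK_0)$ lies in an affine space of dimension $N<nN$.

For $T=2$, Lemma 2 provides a twin pair to which Theorem 1 applies. The three polynomials $Z$, $Z+1$ and $Z+\zeta$ cannot all satisfy (5), because $\alpha\neq\beta$.

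Finally, let $T\ge3$ and $(T-1)N\le n-1$. Since the agents are identical, $Z_K$ is unchanged by a simultaneous similarity of $K_0,\dots,K_{T-1}$. For a dense set of tuples, only scalar matrices commute with all $K_t$. At such a tuple, the directions $(UK_t-K_tU)_t$ form a space of dimension $N^2-1$ in the kernel of the derivative of $K\mapsto Z_K$. By density, the rank of this derivative is everywhere at most

$$
(T-1)N^2+1\le nN-N+1<nN .
$$

By Sard's theorem, the attainable polynomials form a set of measure zero. $\square$

For instance, take a generic third-order agent near the one in Example 1. No regular network of period one or two built from it is minimum phase, whatever its size. With period three, two copies already allow all six zeros to be placed at will.

## 5 Conclusions

We studied what remains of the preimage rule for the zeros of homogeneous networks when the links are periodic. For a generic agent of order $n\ge3$, unrestricted links and invertible feedthrough, period two leaves $(n-1)(n-2)/2$ conservation laws. These describe all attainable zero polynomials when $N>n$, and they decide whether a minimum phase network of some size exists. For $T\geq3$ and $N\geq2$, the zeros are arbitrarily assignable exactly when $(T-1)N\ge n$. In particular, period three suffices once there are at least $n/2$ agents.

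We have not determined the real attainable set for period two when $N\le n$, or classified the exceptional agents. The proofs also give no bound on the link weights. Another open question is how the shortest period changes when the links must respect a prescribed sparse graph.
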